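# Limits on the Kendall Loss in Reductions of Label Ranking to Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking of $m$ labels can be predicted by training one multiclass classifier for each subset of $k$ labels and aggregating the predicted orders. Brinker and Hüllermeier bound the Kendall loss of this method by $2m(m-1)/(k(k-1))$ times the average classification error. We study how far this factor can be lowered. Their aggregation rule has a factor of at most 2, which is tight as $m\to\infty$ for $2\le k\le m-2$. For $m\ge200k$, the best factor of any deterministic rule is $1+\Theta(1/k)$. The lower bound extends to every weighted decomposition into subsets of average size at most $k$, and the upper bound holds for all $m\ge k$. Randomized rules overcome the lower bound for large $k$: in expectation, they attain a factor of $1+O(e^{-k/484})$, while no factor below 1 is possible. The results are worst-case guarantees and place no limit on computation time.

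**Keywords:** Label ranking · Learning reductions · Rank aggregation · Lower bounds

## 1 Introduction

Reductions are a common way of solving structured prediction problems. In *label ranking*, where each instance is associated with a total order of $m$ labels, the classical reduction trains a binary classifier for each pair of labels [10]. Brinker and Hüllermeier [6] generalized it to subsets of $k$ labels, whose $k!$ orders serve as classes. Their method, LR2MC, returns a ranking that is consistent with as many of the predicted orders as possible.

A reduction is judged by how classification errors carry over to the original problem. Corollary 2 of [6] states that an average classification error of $\varepsilon$ implies a normalized Kendall loss of at most
$$\frac{2m(m-1)}{k(k-1)}\cdot\varepsilon .$$
This paper asks for the smallest factor that *any* aggregation rule can guarantee in such a bound. We obtain the following answers.

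- LR2MC has a factor of at most 2. For $2\le k\le m-2$, its factor tends to 2 as $m\to\infty$.
- If $m\ge200k$, no deterministic rule has a factor below $1+1/(160k)$. This also holds for the incomplete and mixed decompositions proposed in [6], with $k$ the average subset size.
- For all $2\le k\le m$, some deterministic rule has factor $1+O(1/k)$.
- For all $2\le k\le m$, some randomized rule has factor $1+O(e^{-k/484})$ in expectation.

Earlier work falls into three groups. The first concerns $k=2$. Ailon and Mohri [2] show that QuickSort has factor 2 in expectation, and they separate randomized from deterministic reductions for bipartite rankings. The second studies which voting rules can be computed from distributions of rankings on $k$-subsets [8], and does not consider erroneous inputs.

The third group, proportional rank aggregation, is closest to our question. Lederer, Peters and Wąs [12] ask that an input ranking of weight $\alpha$ agree with the output on an $\alpha$ fraction of all pairs. Lederer [11] achieves this, up to rounding, when the inputs are complete rankings. A factor of 1 is the same requirement, with the weight of a ranking taken to be the fraction of subset predictions consistent with it. Our results show that it can then no longer be met deterministically. For $m\ge200k$, the worst-case deficit is a $\Theta(1/k)$ fraction of all pairs.

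Section 2 fixes the notation, and Sect. 3 analyzes LR2MC. The lower bound and the two upper bounds are proved in Sect. 4. Section 5 comments on computational cost, and Sect. 6 lists open questions.

## 2 Label Ranking

Let $\mathcal L$ be a set of $m$ labels, and put $N=\binom m2$. The restriction of a ranking $\pi$ to $L\subseteq\mathcal L$ is denoted by $\pi^{(L)}$. The *Kendall loss* $d(\sigma,\pi)$ is the fraction of the $N$ pairs that $\sigma$ and $\pi$ order differently. It is a metric, and Kendall's tau is $\tau=1-2d$. For $W\subseteq\mathcal L$, we write $d_W$ for the corresponding fraction of the pairs in $W$.

Fix $2\le k\le m$, and put $p=\lfloor k/2\rfloor$. On a given instance, the classifiers produce a *table* $T$, which contains an arbitrary order $T_L$ of each $k$-subset $L$. For a ranking $\pi$, define
$$A_\pi=\{L: T_L=\pi^{(L)}\},\qquad \alpha(\pi)=|A_\pi|,\qquad \varepsilon(\pi)=1-\alpha(\pi).$$
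Here and below, the size of a family of $k$-subsets is measured as a fraction of all $k$-subsets. Thus $\varepsilon(\pi)$ is the classification error when $\pi$ is the true ranking.

An *aggregation rule* maps each table to a ranking $\sigma$, possibly at random. It has *factor* $c$ if
$$\mathbb E\,d(\sigma,\pi)\le c\,\varepsilon(\pi)\qquad\text{for all tables and all rankings }\pi .$$
This is equivalent to the same inequality between averages, required for all training sets and classifiers. One direction follows by summation, and the other by taking a single example.

No factor is smaller than 1. Indeed, a table that is consistent with a ranking forces the rule to return that ranking, and its reverse then has $d=\varepsilon=1$.

We use three standard tail bounds [4, 9].

- Hoeffding: a sum of independent variables with ranges of lengths $c_i$ deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/\sum c_i^2)$.
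- Azuma: for a martingale with increments bounded in absolute value by $c_i$, the corresponding bound is $2\exp(-x^2/(2\sum c_i^2))$.
- A hypergeometric variable with mean $t$ is below $t/2$ with probability at most $e^{-t/8}$.

## 3 Aggregation in LR2MC

### 3.1 Overlap

Rankings that coincide on many subsets are close. Let $\omega(\pi,\pi')$ be the fraction of $k$-subsets on which $\pi$ and $\pi'$ induce the same order, so that $|A_\pi\cap A_{\pi'}|\le\omega(\pi,\pi')$.

**Lemma 1 (Overlap).** *For all rankings $\pi,\pi'$:*

(a) *$\omega(\pi,\pi')\le(1-d(\pi,\pi'))^p$.*

(b) *If $W\subseteq\mathcal L$ and $t=k|W|/m\ge4$, then $\omega(\pi,\pi')\le2\exp(-t\,d_W(\pi,\pi')/8)$.*

*Proof.* Draw $p$ independent uniform pairs and extend their union uniformly to a $k$-subset $L$. By symmetry, $L$ is uniform. Agreement on $L$ implies agreement on all $p$ pairs, which gives (a).

For (b), the set $L\cap W$ has fewer than $t/2$ elements with probability at most $e^{-t/8}$. Given that it has $j\ge t/2$ elements, it is a uniform $j$-subset of $W$. Now apply (a) within $W$, and use $\lfloor j/2\rfloor\ge t/8$. ∎

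### 3.2 The Factor of LR2MC

From now on, $\pi_0$ denotes a minimizer of $\varepsilon$, which is the output of LR2MC, and $\eta=\varepsilon(\pi_0)$. For a ranking $\pi$ under consideration, we abbreviate
$$\varepsilon=\varepsilon(\pi),\qquad \delta=d(\pi,\pi_0),\qquad v=|A_\pi\cap A_{\pi_0}| .$$
The definitions and Lemma 1 give
$$\varepsilon\ge\eta,\qquad \varepsilon\ge1-\eta-v,\qquad v\le(1-\delta)^p. \tag{1}$$
The upper bound below is the usual argument for Hamming decoding [3], applied directly to the Kendall loss.

**Theorem 1 (Factor of LR2MC).** *If $\varepsilon\le1/2$, the loss of LR2MC is at most $1-(1-2\varepsilon)^{1/p}$. It is always at most $2\varepsilon$. For $2\le k\le m-2$ and any tie-breaking, the smallest factor of LR2MC tends to 2 as $m\to\infty$, uniformly in $k$.*

*Proof.* By (1), we have $1-2\varepsilon\le(1-\delta)^p\le1-\delta$, which proves both upper bounds.

For the last claim, fix a ranking $\rho$ and put $\gamma=m^{-1/3}$. Independently for each $L$, let $T_L$ be $\rho^{(L)}$ with probability $1/2+\gamma$, and its reverse otherwise. By Lemma 1, a ranking $\sigma$ at distance $x$ from $\rho$ satisfies
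$$\mathbb E\,\alpha(\sigma)\le(\tfrac12+\gamma)(1-x)+(\tfrac12-\gamma)x=\tfrac12+\gamma-2\gamma x,$$
with equality for $\sigma=\rho$.

There are at least $N$ subsets. Hoeffding's inequality and a union bound therefore give a table for which all $m!$ values $\alpha(\sigma)$ are within $\xi=\sqrt{m\ln m/N}$ of their means. For this table, $d(\pi_0,\rho)\le\xi/\gamma=o(1)$. If the true ranking is the reverse of $\rho$, the loss is $1-o(1)$ and the classification error is $1/2+o(1)$. ∎

### 3.3 Discussion

In this example, LR2MC commits to one of two opposite rankings that have almost equal support. A simple randomized rule avoids doing so.

**Proposition 1 (Random reversal).** *The rule that returns the reverse of $\pi_0$ with probability $\min(\eta,1/2)$, and $\pi_0$ otherwise, has factor $1+2/p$.*

*Proof.* If $\eta\ge1/2$, the expected loss is $1/2\le\varepsilon$. Otherwise it is $\eta+(1-2\eta)\delta$. Define $\delta_*$ by $(1-\delta_*)^p=1-2\eta$. Then $p\delta_*\le-\ln(1-2\eta)\le2\eta/(1-2\eta)$, so the expected loss is at most $(1+2/p)\eta$ for $\delta\le\delta_*$. On $[\delta_*,1]$, the function
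$$(1+2/p)\bigl(1-\eta-(1-\delta)^p\bigr)-\eta-(1-2\eta)\delta$$
is concave and nonnegative at both endpoints. The claim follows from (1). ∎

A deterministic rule must make this compromise within a single ranking, for all possible true rankings at once. We show next that an excess of order $1/k$ is both necessary and sufficient for this when $m\ge200k$. Randomized rules, in contrast, can do much better than Proposition 1 for large $k$.

## 4 Theoretical Analysis

### 4.1 A Lower Bound for Deterministic Rules

For the lower bound, we admit any *weighted decomposition*, that is, any probability distribution $Q$ on label subsets. A table then orders each subset in the support of $Q$, and $\varepsilon(\pi)=Q\{L:T_L\ne\pi^{(L)}\}$.

The construction singles out a few labels. The classifiers that see none of them agree on one order. The remaining classifiers report the opposite order, with the special labels in the middle. No position for these labels is then safe against both groups.

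**Theorem 2 (Lower bound).** *Let $k\ge2$ and $m\ge200k$, and let $Q$ be a weighted decomposition with $\mathbb E_Q|L|\le k$. There is a table such that, for every ranking $\sigma$, some ranking $\pi$ satisfies*
$$d(\sigma,\pi)>\varepsilon(\pi)+\frac1{160k}.$$
*In particular, no deterministic rule has a factor below $1+1/(160k)$.*

*Proof.* Choose $u\in\{\lfloor m/(20k)\rfloor-1,\lfloor m/(20k)\rfloor\}$ such that $m-u=2h$ is even. Then $u\ge m/(25k)$ and $h\ge0.4875m$. Let $U$ consist of the $u$ labels that are least likely to belong to $L\sim Q$. The probability $q$ that $L$ meets $U$ is at most $uk/m\le1/20$.

Denote the other labels by $B=\{b_1,\dots,b_{2h}\}$. Call a ranking *forward* if it orders $B$ by increasing index. Put
$$\pi^*=(b_{2h},\dots,b_{h+1},\,U,\,b_h,\dots,b_1),$$
with any order inside $U$. Let $T_L$ be the increasing order if $L\subseteq B$, and the restriction of $\pi^*$ otherwise. Then $\varepsilon(\pi^*)\le1-q$, and $\varepsilon(\pi)\le q$ for every forward $\pi$.

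Put $\gamma=1/(160k)$, and suppose that $d(\sigma,\pi)\le\varepsilon(\pi)+\gamma$ for all $\pi$. Let $I$ be the number of pairs in $B$ that $\sigma$ puts in decreasing order. Comparison with a forward ranking gives $I\le(q+\gamma)N$, and hence $2\sqrt I\le0.326m$.

For $x\in U$, let $a_x$ count the labels among $b_1,\dots,b_h$ that follow $x$ in $\sigma$. Let $c_x$ count the labels among $b_{h+1},\dots,b_{2h}$ that precede $x$. These labels form $a_xc_x$ decreasing pairs, so
$$\min(a_x,c_x)\le\sqrt I .$$
Exactly $h-a_x+c_x$ labels of $B$ precede $x$ in $\sigma$. Therefore $U^+=\{x\in U:c_x\ge a_x\}$ is a final segment of $\sigma^{(U)}$.

Let $\pi$ be the forward ranking $(U^+,B,U\setminus U^+)$, where both parts of $U$ are ordered opposite to $\sigma$. We count the disagreements of $\sigma$ with $\pi$ and with $\pi^*$.

- Each pair in $B$ contributes exactly one, since $\pi$ and $\pi^*$ are opposite on $B$.
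- Each pair in $U$ contributes at least one, since $\pi$ and $\sigma$ are opposite on $U$.
- The pairs between $x\in U$ and $B$ contribute $h+|a_x-c_x|$ disagreements with $\pi$ and $2h-a_x-c_x$ with $\pi^*$. The sum is $3h-2\min(a_x,c_x)$.

Since $N=\binom{2h}2+\binom u2+2hu$, it follows that
$$d(\sigma,\pi)+d(\sigma,\pi^*)\ge1+\frac{u(h-2\sqrt I)}N\ge1+\frac{m}{25k}\cdot\frac{0.16m}{m^2/2}=1+\frac{0.0128}{k}.$$
By assumption, the left-hand side is at most $q+(1-q)+2\gamma=1+0.0125/k$, a contradiction. The statement about factors follows because $\varepsilon\le1$. ∎

### 4.2 A Matching Deterministic Rule

We return to the decomposition into all $k$-subsets. Our rule starts from $\pi_0$ and shuffles an initial segment $W$. The shuffle has to agree on almost half of the pairs in $W$ with every ranking that has noticeable support. In this subsection, all implied constants and all thresholds on $k$ are absolute.

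**Lemma 2 (Balanced shuffle).** *Let $k$ be sufficiently large, and let $W\subseteq\mathcal L$ satisfy $t=k|W|/m\ge\sqrt k$. For any table and any two rankings $\pi_0,\pi_1$, there is a ranking $\rho$ of $W$ such that*

(i) *$d_W(\rho,\pi_0)\le1/2+2/k$,*

(ii) *$d_W(\rho,\pi_1)\le1/2$,*

(iii) *$d_W(\rho,\pi)\le0.55$ for every $\pi$ with $\alpha(\pi)\ge1/k$.*

*Proof.* Draw $\rho$ uniformly. Relative to any fixed order, the number of inversions of a uniform ranking of $j$ labels is a sum of independent variables that are uniform on $\{0,\dots,i-1\}$, for $i=1,\dots,j$. In particular, its distribution is symmetric and unimodal.

Put $M=\binom{|W|}2$, and note that $M\ge k/4$. At least $2M/k$ of the $M+1$ possible inversion numbers lie within $2M/k$ of $M/2$, and these are the most likely ones. Thus, with probability at least $1/k$,
$$|d_W(\rho,\pi_0)-1/2|\le2/k. \tag{2}$$

Call a $k$-subset $L$ *typical* if $J=L\cap W$ satisfies $|J|\ge t/2$ and $|d_J(\rho,T_L)-1/2|\le1/40$. For fixed $L$ with $|J|=j\ge t/2$, the variable $d_J(\rho,T_L)$ has mean $1/2$. It is a sum of $j$ independent terms with ranges of length at most $2/j$. The expected fraction of atypical subsets is therefore at most
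$$e^{-t/8}+2e^{-t/6400}\le\frac1{4k^2}.$$
By Markov's inequality, this fraction exceeds $1/(2k)$ with probability at most $1/(2k)$.

Hence, with probability at least $1/(2k)$, condition (2) holds and the atypical fraction is at most $1/(2k)$. Fix such a $\rho$. Both properties are preserved when $\rho$ is reversed, so we may also assume (ii).

It remains to prove (iii). Suppose that $d_W(\rho,\pi)>0.55$. Every typical $L\in A_\pi$ has
$$d_J(\rho,\pi)=d_J(\rho,T_L)\le0.525. \tag{3}$$
For uniform $L$, conditional on $|J|=j$, the mean of $d_J(\rho,\pi)$ is $d_W(\rho,\pi)$. Expose the elements of $J$ one by one. The continuations after two different choices of the next element can be coupled by transposing these two elements. The resulting sets differ by at most one exchange, which changes $d_J$ by at most $2/j$.

By Azuma's inequality, (3) has conditional probability at most $2e^{-j/12800}$, which is below $1/(2k)$ for $j\ge t/2$. Adding the atypical subsets gives $\alpha(\pi)<1/k$. ∎

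**Theorem 3 (Deterministic upper bound).** *There is an absolute constant $C$ such that, for all $2\le k\le m$, some deterministic rule has factor $1+C/k$.*

*Proof.* By Theorem 1, we may assume that $k$ is sufficiently large. We first record a consequence of (1):
$$v\ge0.01\quad\Longrightarrow\quad\delta\le\frac{\ln(1/v)}p\le\frac{100(1-v)}p\le\frac{200\,\varepsilon}p. \tag{4}$$

If $\eta\le1/k$, the rule returns $\pi_0$. For $v\ge0.01$, (4) gives $\delta\le\varepsilon$. For $v<0.01$, (1) gives $\varepsilon\ge1/2$ and $\delta\le1-v\le\varepsilon+\eta\le(1+2/k)\varepsilon$.

*Construction for $\eta>1/k$.* Put $\bar\eta=\min(\eta,1/2)$, and let $\pi_1$ maximize $|A_{\pi}\setminus A_{\pi_0}|$ over all $\pi$. Define
$$\theta=\begin{cases}0.9\,\bar\eta&\text{if }d(\pi_0,\pi_1)\le0.01,\\ \bar\eta&\text{otherwise.}\end{cases}$$
Let $W$ be the longest initial segment of $\pi_0$ for which $\beta=\binom{|W|}2/N$ is at most $2\theta$. Adding a label increases $\beta$ by at most $2/m\le2/k$. Moreover, either $W=\mathcal L$ or $((|W|+1)/m)^2>2\theta\ge1.8\bar\eta$. Consequently,
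$$2\theta-2/k\le\beta\le2\theta,\qquad t=k|W|/m\ge k\sqrt{\bar\eta}\ge\sqrt k .$$

Take $\rho$ from Lemma 2. The rule returns the ranking $\sigma$ obtained from $\pi_0$ by reordering $W$ according to $\rho$. For every $\pi$, the triangle inequality and (i) give
$$d(\sigma,\pi)\le\theta(1+4/k)+\delta, \tag{5}$$
while counting only the agreements inside $W$ gives
$$d(\sigma,\pi)\le1-\beta\bigl(1-d_W(\rho,\pi)\bigr). \tag{6}$$
We show that $d(\sigma,\pi)\le(1+O(1/k))\varepsilon$ in three cases.

*Case 1: $v\ge0.01$.* The claim follows from (4), (5) and $\theta\le\eta\le\varepsilon$.

*Case 2: $\alpha(\pi)\le0.8\bar\eta$.* Here $\varepsilon\ge0.6$, so it suffices to show $d(\sigma,\pi)\le\varepsilon+1/k$. This is trivial if $\alpha(\pi)<1/k$. Otherwise, (6) and (iii) give
$$d(\sigma,\pi)\le1-0.45\beta\le1-0.81\bar\eta+1/k\le\varepsilon+1/k .$$

*Case 3: $v<0.01$ and $\alpha(\pi)>0.8\bar\eta$.* By (1), we have $\varepsilon>0.495$. We also have $\alpha(\pi)>2\eta/3$. This is clear for $\eta\le1/2$, and otherwise it follows from $\alpha(\pi)>0.4$ and $\eta\le\varepsilon<0.6$.

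The families $A_\pi\setminus A_{\pi_0}$ and $A_{\pi_1}\setminus A_{\pi_0}$ both have size at least $\alpha(\pi)-v$, and they lie in a family of size $\eta$. Thus $v_1=|A_\pi\cap A_{\pi_1}|$ satisfies
$$v_1\ge2(\alpha(\pi)-v)-\eta>\eta/3-2v .$$
So $v$ or $v_1$ exceeds $\eta/9$. By Lemma 1(a), two rankings with such an overlap are at distance at most $\ln(9k)/p\le0.001$.

If $v>\eta/9$, then $\eta<0.09$ and $\delta\le0.001$, and (5) is smaller than $0.495<\varepsilon$. If $v_1>\eta/9$ and $d(\pi_0,\pi_1)\le0.01$, then $\theta\le0.45$ and $\delta\le0.011$, with the same conclusion.

Finally, let $v_1>\eta/9$ and $d(\pi_0,\pi_1)>0.01$. Then $\theta=\bar\eta$ and $\delta\ge0.009$. By (1), we get $v\le1/k$, and therefore $\varepsilon\ge1-\bar\eta-1/k$. Lemma 1(b) gives
$$d_W(\pi,\pi_1)\le\frac{8\ln(18/\bar\eta)}{k\sqrt{\bar\eta}} .$$
Together with (6) and (ii), this yields
$$d(\sigma,\pi)\le1-\frac\beta2+\beta\,d_W(\pi,\pi_1)\le1-\bar\eta+\frac{1+16\sqrt{\bar\eta}\,\ln(18/\bar\eta)}k .$$
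The function $\sqrt x\ln(18/x)$ is bounded on $(0,1/2]$. Hence $d(\sigma,\pi)\le\varepsilon+O(1/k)$, and $\varepsilon>0.495$ completes the proof. ∎

**Corollary 1 (Optimal deterministic factor).** *For $k\ge2$ and $m\ge200k$, the smallest factor of a deterministic rule is $1+\Theta(1/k)$, with constants independent of $m$.*

*Proof.* Apply Theorem 2 to the uniform distribution on $k$-subsets, and combine it with Theorem 3. ∎

### 4.3 Randomized Rules

Theorem 2 exploits the fact that each label of $U$ must be given one position. A randomized rule can put such a label first or last with equal probability, so that each of its comparisons with $B$ is correct with probability exactly $1/2$. The next lemma does this at all distance scales simultaneously. Labels are numbered $1,\dots,m$, and inversions refer to this numbering.

**Lemma 3 (Two-ranking cover).** *For any $r_1,\dots,r_m\ge0$, there are rankings $\sigma_+,\sigma_-$ with disjoint inversion sets whose union $H$ contains every pair with $|i-j|<r_i+r_j$ and has at most $80\sum_i r_i$ elements.*

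*Proof.* If $r_i=0$, put $R_i=z_i=0$. Otherwise, choose $R_i\in\{2^\ell:\ell\in\mathbb Z\}$ with $2r_i\le R_i<4r_i$, and put
$$z_i=6R_i+2\,(i\bmod 2R_i),$$
with the residue taken in $[0,2R_i)$. In both cases, $6R_i\le z_i\le10R_i\le40r_i$.

Let $\sigma_\pm$ sort the labels by $i\pm z_i$, with ties broken by index. A pair is inverted in exactly one of the two rankings if $|z_i-z_j|>|i-j|$, and in neither otherwise. Every pair in $H$ thus has $|i-j|<\max(z_i,z_j)$. Charging it to the label with the larger value of $z$ shows that $H$ has at most $2\sum_i z_i\le80\sum_i r_i$ elements.

Now let $0<|i-j|<r_i+r_j$ and $R=R_i\ge R_j$, so that $|i-j|<R$. If $R_j=R$, the two residues differ by at least $|i-j|$, and hence $|z_i-z_j|\ge2|i-j|$. If $R_j\le R/2$, then $z_i-z_j\ge6R-5R>|i-j|$. In both cases, the pair belongs to $H$. ∎

For a distribution $\mathbf P$ on rankings, let
$$K=\max_\sigma\ \mathbb E_{\pi\sim\mathbf P}\,\tau(\sigma,\pi).$$
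Reversing $\sigma$ changes the sign of $\tau$, so $K\ge0$. We show that a majority with margin $s$ secures a correlation of almost $s$, provided that its internal disagreement is small. The essential point is that the disagreement on each pair is *truncated at $s$*, however small $s$ may be.

**Lemma 4 (Majority margin).** *Let $E$ be a set of rankings with $\mathbf P(E)=(1+s)/2$, where $s>0$. For a pair $e$, split $E$ according to the order of $e$, and let $b_e$ be the smaller of the two probabilities. Then*
$$K\ge s-242\,\Delta,\qquad\text{where}\quad\Delta=\frac1N\sum_e\min(2b_e,s).$$

*Proof.* As in the random-input rule for rank aggregation [1], draw a reference ranking $y$ from $\mathbf P(\cdot\mid E)$. Put
$$\varphi_e=\mathbf P(\pi\in E,\ \pi\text{ and }y\text{ differ on }e).$$
We have $\varphi_e=b_e$ except with probability at most $b_e/\mathbf P(E)$. Since $b_e\le\mathbf P(E)/2$ and $s\le\mathbf P(E)$,
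$$\mathbb E_y\min(2\varphi_e,s)\le\min(2b_e,s)+\frac{s\,b_e}{\mathbf P(E)}\le\frac32\min(2b_e,s).$$
Fix $y$ such that $\Phi=N^{-1}\sum_e\min(2\varphi_e,s)\le3\Delta/2$, and number the labels according to $y$.

Put $w_{ij}=\min(2\varphi_{ij}/s,1)$ and $r_i=\sum_{j\ne i}w_{ij}$, so that $\sum_i r_i=2N\Phi/s$. We bound distances by inversion counts, in the spirit of [7]. For $i<l<j$, a ranking that inverts $\{i,j\}$ also inverts $\{i,l\}$ or $\{l,j\}$. Thus $w_{ij}=1$ implies $w_{il}+w_{lj}\ge1$ for every such $l$, and therefore $r_i+r_j>j-i$.

By Lemma 3, the set $H$ contains every pair with $2\varphi_e\ge s$ and has at most $160N\Phi/s$ elements. Choose $\sigma$ uniformly from $\{\sigma_+,\sigma_-\}$, and consider the contribution of each pair to $N\cdot\mathbb E\,\tau(\sigma,\pi)$. A pair in $H$ contributes zero. A pair $e\notin H$ is ordered as in $y$, and contributes at least
$$2(\mathbf P(E)-\varphi_e)-1=s-\min(2\varphi_e,s).$$
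Summation gives $K\ge s-160\Phi-\Phi\ge s-242\Delta$. ∎

We now reveal one random pair at a time, a device familiar from correlation rounding [5]. By Lemma 4, the margin of the most likely outcome keeps falling in expectation for as long as it exceeds $K$.

**Theorem 4 (Randomized upper bound).** *For all $2\le k\le m$, some randomized rule has factor*
$$c_k=\Bigl(1-(241/242)^{\lfloor k/2\rfloor}\Bigr)^{-1}=1+O(e^{-k/484}).$$

*Proof.* Fix a table and a distribution $\mathbf P$, and draw independent uniform pairs $e_1,\dots,e_p$. Let $q_j$ be the largest probability, under $\mathbf P$, of a joint outcome of the comparisons $e_1,\dots,e_j$. Put $s_j=\max(2q_j-1,0)$, with $s_0=1$.

If $s_j>0$, let $E$ be the set of rankings with the most likely outcome. After $e_{j+1}$ is added, only a part of $E$ can have probability above $1/2$. In the notation of Lemma 4, we thus have $s_{j+1}=s_j-\min(2b_{e_{j+1}},s_j)$, and hence
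$$\mathbb E[s_{j+1}\mid e_1,\dots,e_j]=s_j-\Delta\le s_j-\frac{s_j-K}{242}.$$
The final bound also holds if $s_j=0$, because then $s_{j+1}=0$ and $K\ge0$. By induction,
$$\mathbb E\,s_p\le K+(241/242)^p\,(1-K). \tag{7}$$

Extend the union of the pairs to a uniform $k$-subset $L$, as in Lemma 1. The event $\pi^{(L)}=T_L$ determines all $p$ comparisons, so its probability is at most $q_p$. It follows that
$$1-2\,\mathbb E_{\pi\sim\mathbf P}\,\varepsilon(\pi)\le\mathbb E\,s_p .$$
Since $(1-K)/2$ is the smallest expected Kendall loss, (7) implies
$$\min_\sigma\ \mathbb E_{\pi\sim\mathbf P}\,d(\sigma,\pi)\le c_k\,\mathbb E_{\pi\sim\mathbf P}\,\varepsilon(\pi). \tag{8}$$

Consider the finite zero-sum game with payoff $d(\sigma,\pi)-c_k\varepsilon(\pi)$. By (8), every distribution of $\pi$ admits a response $\sigma$ with nonpositive expected payoff. The minimax theorem yields one distribution of $\sigma$, depending only on the table, whose expected payoff is nonpositive against every $\pi$. The rule samples from this distribution. ∎

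**Corollary 2 (Bayes risk).** *For $2\le k\le m$ and every distribution on rankings, the smallest expected Kendall loss is at most $c_k$ times the average Bayes error of the multiclass problems on $k$-subsets.*

*Proof.* In (8), let each $T_L$ be a most probable order of $L$. ∎

## 5 Computational Complexity

The rule of Proposition 1 adds one coin toss to LR2MC. The rule of Theorem 3 solves the optimization problem of LR2MC twice: first for the whole table, and then for the subsets on which $\pi_0$ disagrees with it.

The shuffle requires no further search over rankings. The two conditions used in the proof of Lemma 2 can be checked in time polynomial in the size of the table, and a random candidate satisfies them with probability at least $1/(2k)$. Every accepted candidate gives the guarantee for all true rankings simultaneously.

The rule of Theorem 4 can be obtained from a linear program with $m!$ variables. We do not claim polynomial running time for any of these rules.

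## 6 Conclusion and Future Research

The dependence on $m$ in the Kendall bound of [6] can be removed entirely. The remaining factor of 2 is caused by the aggregation rule, and other rules bring it close to 1 as $k$ grows. For $m\ge200k$, deterministic rules pay an excess of exact order $1/k$, and no choice or weighting of subsets of the same average size improves this order. Randomized rules pay at most an exponentially small excess.

These statements concern the worst case. The constants in Theorems 3 and 4 are large, and we obtain no improvement on the factor 2 for the practically common values $k=3$ and $k=4$. Moreover, the new rules may be less accurate than LR2MC on instances with small classification error, where Theorem 1 already gives a loss of $O(\varepsilon/k)$.

We have not decided whether the optimal randomized factor is exactly 1 for all sufficiently large $k$, or even for all $k\ge3$. The deterministic rate for $m<200k$ also remains open. This range includes the choice $k\approx m/2$, which maximizes the number of errors that LR2MC is guaranteed to correct [6].

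## References

1. Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: ranking and clustering. J. ACM **55**(5) (2008)
2. Ailon, N., Mohri, M.: An efficient reduction of ranking to classification. In: COLT (2008). arXiv:0710.2889
3. Allwein, E.L., Schapire, R.E., Singer, Y.: Reducing multiclass to binary: a unifying approach for margin classifiers. J. Mach. Learn. Res. **1**, 113–141 (2000)
4. Azuma, K.: Weighted sums of certain dependent random variables. Tôhoku Math. J. **19**(3), 357–367 (1967)
5. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: FOCS (2011)
6. Brinker, K., Hüllermeier, E.: A reduction of label ranking to multiclass classification. In: ECML PKDD 2019. LNAI, vol. 11908, pp. 204–219. Springer (2020)
7. Diaconis, P., Graham, R.L.: Spearman's footrule as a measure of disarray. J. R. Stat. Soc. B **39**(2), 262–268 (1977)
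8. Halpern, D., Hossain, S., Tucker-Foltz, J.: Computing voting rules with elicited incomplete votes. arXiv:2402.11104 (2024)
9. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**(301), 13–30 (1963)
10. Hüllermeier, E., Fürnkranz, J., Cheng, W., Brinker, K.: Label ranking by learning pairwise preferences. Artif. Intell. **172**(16–17), 1897–1916 (2008)
11. Lederer, P.: Proportional representation in rank aggregation. arXiv:2508.16177 (2025)
12. Lederer, P., Peters, D., Wąs, T.: The Squared Kemeny rule for averaging rankings. In: ACM Conference on Economics and Computation (2024)
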